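# Learning Both Graphs of a Sparse Linear Dynamical System: Logarithmic in Steady State, Linear from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse linear-Gaussian state-space model carries two graphs: the support of its transition matrix and the support of its state noise precision matrix. We determine how long a noisy time series must be for both graphs to be recoverable, over all stable systems with $N$ nodes, bounded degree and weights, and well-conditioned state noise. If either matrix is known, a length of order $\log N$ suffices. If both are unknown and the recording starts from an isotropic initial state, the optimal length is of order $N$, even when the spectral radius is $1/2$. More precisely, it is of order $\log N+\min\{N,\log\Gamma\}$, where $\Gamma$ bounds the powers of the transition matrix. This exponential gap disappears in steady state, where our error bounds do not depend on the mixing time, the spectral gap or the stationary variance, and are minimax optimal for fixed degree and polynomial length. The gap also disappears with $d+1$ independent recordings, where $d$ bounds the in-degree. The proofs rest on a volume doubling inequality for stationary Gaussian sequences and on a construction that hides explosive modes in nilpotent feedback loops.

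## 1. Introduction

**Graphical state-space models.** Chouzenoux and Elvira (2024) attach two graphs to the hidden state of a linear-Gaussian state-space model (LG-SSM). The transition matrix $A$ encodes lagged influences, and the noise precision matrix $P$ encodes instantaneous dependencies. Their DGLASSO algorithm estimates both from one noisy series. It extends GraphEM (Elvira and Chouzenoux, 2022), where $P$ is known, and the graphical Lasso (Friedman et al., 2008), where $A$ is known to vanish. They prove that bounded iterates converge to a critical point. This leaves open how much data the two graphs require.

**Guarantees under mixing.** Known bounds for sparse autoregressions involve a quantitative measure of stability. They depend on the extreme values of the spectral density in Basu and Michailidis (2015). With measurement noise, Loh and Wainwright (2012), Lyu et al. (2020) and Dalle and de Castro (2025) assume $\|A\|_2<1$. The last work notes that its upper bound diverges, and its lower bound vanishes, as $\|A\|_2\to1$. The recent bounds of Ruwanpathirana et al. (2026) for structured systems grow as $(\sum_k\|A^k\|_2)^3$. For independent samples, in contrast, Misra et al. (2020) recover a Gaussian graphical model without any condition number.

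**Learning without mixing.** For directly observed states, martingale arguments replace the mixing time by the logarithm of the size of the regressors (Lai and Wei, 1982; Simchowitz et al., 2018). In a stable sparse network this logarithm can be of order $N$, which erases the benefit of sparsity. Least squares is inconsistent for systems such as $A=2I$ (Nielsen, 2009; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019), but that concerns one estimator and unstable dynamics. The hard systems of Tsiamis and Pappas (2021) have degenerate noise. Tu et al. (2024) dispense with stability by using order $N$ independent trajectories.

### 1.1 Summary of the main contributions

- We determine the optimal series length for recovering both graphs of a stable system (Theorem 4). For fixed degree $d$, and $\sup_k\|A^k\|_2\le\Gamma\in[1,\infty]$, its order is as follows.

| Data | Optimal length |
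|---|---|
| One series from a cold start, $A$ or $P$ known | $\log N$ |
| One series from a cold start, both unknown | $\log N+\min\{N,\log\Gamma\}$ |
| One series in steady state, both unknown | $\log N$ |
| $d+1$ series from a cold start, both unknown | $\log N$ |

- In steady state, we obtain error bounds that are uniform over all stable systems, with measurement noise and unknown $P$ (Theorem 2).
- With no stability at all, we show that $d+1$ short series suffice, while $d-1$ series of any length do not (Theorem 3).

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{\max}$ the largest entry modulus, $\|\cdot\|_{2,\infty}$ the largest Euclidean norm of a row, and $\rho(\cdot)$ the spectral radius. The *overlap* of two densities is $\int\min(p,p')$. The best guess of a uniform bit that selects between them errs with probability half the overlap.

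We use three known facts.

**(F1)** *Bernstein's inequality* (Vershynin, 2018, Section 2.8). Let $(\xi_k,\xi_k')_{k\le n}$ be centered Gaussian pairs with standard deviations at most $s$ and $s'$. Suppose that the pairs with indices of equal parity are independent. For $1\le t\le n$, with probability at least $1-4e^{-t}$,
$$\Big|\sum_k(\xi_k\xi'_k-\mathbb E\,\xi_k\xi_k')\Big|\le Css'\sqrt{nt}.$$

**(F2)** *Anti-concentration* (Carbery and Wright, 2001, Theorem 8). There is an absolute $C_0\ge1$ such that, for every nonnegative polynomial $f$ of degree at most $\ell$ in a Gaussian vector, with $\mathbb Ef>0$,
$$(\forall u>0)\quad\Pr(f\le u\,\mathbb Ef)\le C_0\,\ell\,u^{1/\ell}.$$

**(F3)** If $A$ has size $n$, $\|A\|_2\le\kappa$ and $\rho(A)\le\rho\le1$, then
$$\|A^k\|_2\le\sum_{j<n}\binom kj\rho^{k-j}(\kappa+1)^j.$$
Indeed, split a Schur form of $A$ into its diagonal and strictly triangular parts. Any product containing $n$ strictly triangular factors vanishes.

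### 2.2 Considered model

For $k=1,\dots,K$, the LG-SSM is
$$x_k=Ax_{k-1}+q_k,\qquad y_k=H_kx_k+r_k .$$
Here $x_k\in\mathbb R^N$ with $N\ge2$, $q_k\sim\mathcal N(0,Q)$, $P=Q^{-1}$ and $r_k\sim\mathcal N(0,R_k)$. The noises and $x_0$ are independent. The matrices $H_k,R_k$ are known, and we assume $H_k^\top R_k^{-1}H_k\succeq\sigma^{-2}I$. Replacing $y_k$ by the generalized least squares estimate of $x_k$, we may suppose that
$$y_k=x_k+r_k,\qquad 0\preceq R_k\preceq\sigma^2I.$$
We allow $\sigma=0$ and set $\nu=1+\sigma^2$.

For $1\le d\le N$ and $\kappa\ge2$, we consider three nested classes of pairs $(A,P)$.

- In $\mathcal C$, each row of $A$ and of $P$ has at most $d$ nonzero entries, $\|A\|_2\le\kappa$, and $\kappa^{-1}I\preceq P\preceq\kappa I$.
- In $\mathcal G\subset\mathcal C$, each column of $A$ also has at most $d$ nonzero entries, and all nonzero entries of $A$ and $P$ have modulus at least $\beta$.
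- In $\mathcal G_\Gamma\subset\mathcal G$, we also have $\rho(A)<1$ and $\sup_k\|A^k\|_2\le\Gamma$. The class $\mathcal G_\infty$ consists of all stable members of $\mathcal G$.

Unless stated otherwise, the constants $c,C>0$ depend only on $\kappa$.

### 2.3 Problem statement

A series is *in steady state* if $\rho(A)<1$ and $x_0$ has the stationary law. It has a *cold start* if $x_0\sim\mathcal N(0,\sigma_0^2I)$ for a known $\sigma_0\in[0,1]$.

Fix the number of independent series and their type, and take $R_k=\sigma^2I$. Let $K^*$ be the least length for which some estimator returns the supports of $A$ and $P$ with probability at least $2/3$, for every member of $\mathcal G_\Gamma$. Our goal is to find the order of $K^*$.

## 3. Proposed inference method

### 3.1 Corrected residual covariance

We split the data into a *pilot* sample, made of $n_0\le dn$ pairs $(y_k,y_{k+1})$, and a *validation* series, relabeled $y_1,\dots,y_{n+1}$.

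- With one series, $n=\lfloor K/2\rfloor-1$. The pilot uses the first $n+1$ observations and the validation uses the next $n+1$.
- With $d+1$ series, $n=K-1$. The pilot uses the first $d$ series and the validation uses the last one.

Following Loh and Wainwright (2012), we subtract the effect of the measurement noise from the validation residuals:
$$F(B)=\sum_{k=1}^n\Big[(y_{k+1}-By_k)(y_{k+1}-By_k)^\top-R_{k+1}-BR_kB^\top\Big].$$
The entry $F(B)_{ii}$ depends only on row $i$ of $B$. We minimize it over a random list drawn with the help of the pilot. The pilot thus plays the role of the training sample in an intrinsic Bayes factor (Berger and Pericchi, 1996).

> **Algorithm 1.**
>
> **Inputs.** The data, $d$, $\kappa$, and a budget $\eta\ge0$. Set $\Lambda=Nn$.
>
> 1. *Candidates.* For each node $i$ and each set $S$ of $d$ nodes, let $Y$ be the $n_0\times d$ matrix of pilot regressors $y_k(S)$, and $z$ the vector of responses $y_{k+1}(i)$. Set $V=I+Y^\top Y$ and $\bar b=V^{-1}Y^\top z$. Add to the list $\mathcal L_i$ a number $\lceil\Lambda^{6d}e^\eta\rceil$ of independent uniform points from $\{b\in\mathbb R^S:|V^{1/2}(b-\bar b)|\le2\Lambda^2\}$.
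> 2. *Transition matrix.* Row $i$ of $\widehat A$ minimizes $F(\cdot)_{ii}$ over $\mathcal L_i$.
> 3. *Precision matrix.* Set $\widehat Q=F(\widehat A)/n$. Row $i$ of $\widehat P$ minimizes $\|\widehat Qp-e_i\|_\infty$ over the $d$-sparse vectors with $|p|\le\kappa$.
>
> **Output.** $(\widehat A,\widehat P)$, and the graphs obtained by thresholding at $\beta/2$.

Step 3 is a sparsity-constrained variant of the estimator of Cai et al. (2011).

### 3.2 Error bound

For each $i$, fix a set $S_i$ of $d$ nodes containing the support of row $i$ of $A$. Let $G_0$ and $G_1$ be the Gram matrices $\sum_kx_k(S_i)x_k(S_i)^\top$ of the hidden regressors, over the pilot and the validation pairs respectively. Define the *volume growth*
$$\eta_i=\log\frac{\det(I+G_0+G_1)}{\det(I+G_0)}.$$

**Theorem 1.** *Let $(A,P)\in\mathcal C$, stable or not, with any initial law. Suppose that*
$$\varepsilon=\nu\sqrt{\frac{d\log(Nn)+\eta}{n}}\le c.$$
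*Then, outside an event of probability at most $C/N+\Pr(\max_i\eta_i>\eta)$,*
$$\|\widehat A-A\|_{2,\infty}\le C\varepsilon,\qquad\|\widehat P-P\|_{2,\infty}\le C(\varepsilon+d\varepsilon^2).\tag{1}$$

**Proof.** The proof is given in Appendix A. ∎

The size of the states plays no role here. Only the growth of a $d$-dimensional volume matters, and only on the true parent sets.

## 4. Sample complexity analysis

### 4.1 Volume doubling

Stationarity limits the volume growth, whatever the correlations are.

**Lemma 1.** *Let $(z_k)$ be a centered stationary Gaussian sequence in $\mathbb R^d$. Set $W_m=\sum_{k=1}^mz_kz_k^\top$, and assume that $W_d$ is almost surely invertible. There is an absolute constant $C$ such that, for all $n\ge2d$,*
$$\mathbb E\det(I+W_{3n})\le e^{Cd^3\log(2d)}\;\mathbb E\det(I+W_n).$$

**Proof.** Let $m\ge d$ and $s\in\mathbb R$. Write
$$\mathbb E\det(I+e^sW_m)=\sum_{r=0}^da_r(m)e^{rs},$$
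where $a_0(m)=1$ and all coefficients are positive. Define
$$\varphi_m(s)=\mathbb E\log\det(I+e^sW_m),\qquad\psi_m(s)=\max_{0\le r\le d}\{\log a_r(m)+rs\}.$$

• *The two functions are close.* The determinant $f=\det(I+e^sW_m)$ is a polynomial of degree at most $2d$ in a Gaussian vector. By (F2),
$$\mathbb E\log\frac{\mathbb Ef}{f}\le\int_0^\infty\min\{1,2C_0d\,e^{-u/(2d)}\}\,du=2d\log(2eC_0d).$$
Together with Jensen's inequality, this gives
$$\psi_m-2d\log(2eC_0d)\le\varphi_m\le\psi_m+\log(d+1).\tag{2}$$

• *Concavity in time.* For $U\succ0$ and $X,Z\succeq0$, we have
$$\det(U+X+Z)\det U\le\det(U+X)\det(U+Z),$$
because $Z^{1/2}(U+X)^{-1}Z^{1/2}\preceq Z^{1/2}U^{-1}Z^{1/2}$. Let $X$, $U-I$ and $Z$ be $e^s$ times the Gram matrices of the windows $(0,h]$, $(h,m]$ and $(m,m+h]$. Take logarithms and expectations. Stationarity yields $\varphi_{m+h}+\varphi_{m-h}\le2\varphi_m$. By (2), whenever $m-h\ge d$,
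$$\psi_{m+h}+\psi_{m-h}\le2\psi_m+\gamma,\qquad\gamma=Cd\log(2d).\tag{3}$$

• *Descent on the slope.* The function $\psi_m$ is convex and piecewise linear. Its slopes are integers, starting at $0$ and ending at $d$. Set
$$v_r(m)=\inf_s\{\psi_m(s)-rs\}\ge\log a_r(m).$$
Then $v_0(m)=0$ and $\psi_m(s)=\max_r\{v_r(m)+rs\}$.

Fix $r<d$, and choose $s$ such that $r+\frac12\in\partial\psi_m(s)$. Since the slopes are integers, $\partial\psi_m(s)$ contains both $r$ and $r+1$. Hence
$$2\psi_m(s)=v_r(m)+v_{r+1}(m)+(2r+1)s.$$
We also have $\psi_{m+h}(s)\ge v_{r+1}(m+h)+(r+1)s$ and $\psi_{m-h}(s)\ge v_r(m-h)+rs$. Substituting in (3) gives
$$v_{r+1}(m+h)-v_{r+1}(m)\le v_r(m)-v_r(m-h)+\gamma.$$
Iterating down to $v_0=0$, we obtain $v_r(m+h)-v_r(m)\le r\gamma$ for all $r\le d$, provided that $m-dh\ge d$. Under this condition, $\psi_{m+h}\le\psi_m+d\gamma$.

• *Conclusion.* Take $h=\lfloor n/(2d)\rfloor\ge n/(4d)$. The condition holds for every $m\ge n$, and $n+8dh\ge3n$. Since $\psi_m$ is nondecreasing in $m$, we get $\psi_{3n}(0)\le\psi_n(0)+8d^2\gamma$. Finally, $\log\mathbb E\det(I+W_m)$ lies between $\psi_m(0)$ and $\psi_m(0)+\log(d+1)$. ∎

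### 4.2 Guarantees in steady state

**Theorem 2.** *Let $(A,P)\in\mathcal C$ with $\rho(A)<1$, and observe one series in steady state. Suppose that*
$$\varepsilon=\nu\sqrt{\frac{d\log(NK)+d^3\log(2d)}{K}}\le c.$$
*Then Algorithm 1, with $\eta=C(d\log N+d^3\log(2d))$, satisfies (1) with probability at least $1-C/N$.*

*Conversely, let $d\ge2$, $N\ge Cd$ and $R_k=\sigma^2I$. Every estimator of $A$, and every estimator of $P$, has $\|\cdot\|_{2,\infty}$ error at least*
$$c\min\Big\{1,\ \nu\sqrt{d\log(N/d)/K}\Big\}$$
*with probability at least $1/2$, on some stable member of $\mathcal C$.*

**Proof.** Apply Lemma 1 to $z_k=x_k(S_i)$. The matrix $W_d$ is invertible because $Q\succ0$, and $n\ge2d$ because $\varepsilon\le c$. We have $G_0=W_n$ and $G_0+G_1\preceq W_{3n}$. By Markov's inequality and (F2), outside an event of probability $2N^{-2}$,
$$\det(I+W_{3n})\le N^2\,\mathbb E\det(I+W_{3n}),$$
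$$\det(I+W_n)\ge(2C_0dN^2)^{-2d}\,\mathbb E\det(I+W_n).$$
Lemma 1 then gives $\eta_i\le\eta$. A union bound over $i$ and Theorem 1 prove the upper bound. The converse is proved in Appendix C. ∎

The two bounds on $A$ match when $d^2\log d\lesssim\log N$ and $K\le N^{O(1)}$, including their dependence on the noise level. The bounds on $P$ match if, in addition, $d\varepsilon\lesssim1$.

### 4.3 Pole reflection and repeated recordings

We now examine $A=2I$, the standard example in which least squares fails. For a unit vector $v\in\mathbb R^{m+1}$, set
$$A_v=2I-\tfrac32vv^\top,\qquad P_v=I+3vv^\top.$$
In the direction $v$, this replaces the pole $2$ by $1/2$ and divides the noise variance by four.

Let $\mu$ be the uniform law on the unit vectors within distance $1/(2\sqrt{m+1})$ of $(1,\dots,1)/\sqrt{m+1}$. On this cap, all entries of $A_v$ and $P_v-I$ have modulus at least $3/(8(m+1))$.

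**Lemma 2.** *Consider the states $x_0,\dots,x_K$ of $m\ge1$ independent cold-start series in dimension $m+1$. Let $p_0$ be their law under $(2I,I)$, and $p_1$ their law under $(A_v,P_v)$ with $v\sim\mu$. The overlap of $p_0$ and $p_1$ is at least a constant $\omega_m>0$ that depends only on $m$.*

**Proof.** For fixed $v$, the two systems differ only in the component $s_k=v^\top x_k$. The identity
$$(2s_k-s_{k-1})^2-(s_k-2s_{k-1})^2=3(s_k^2-s_{k-1}^2)$$
shows that the likelihood ratio for one series is $2^K\exp(-\frac32(s_K^2-s_0^2))$.

Under $p_0$, the vector $x_K$ is centered and isotropic, with variance at most $\frac43\,4^K$. Standardize the $m$ final states and use them as the rows of a matrix $G$. Then $G$ is a standard Gaussian $m\times(m+1)$ matrix, and
$$\frac{dp_1}{dp_0}\ge2^{mK}\int\exp\big(-2\cdot4^K|Gv|^2\big)\,d\mu(v).$$

Consider the event that $\|G\|_2\le1$ and that $\ker G$ contains a unit vector $v_0$ in the cap of half the radius. Its probability is positive and depends only on $m$. On this event, the unit vectors within distance $2^{-K}/(4\sqrt{m+1})$ of $v_0$ have $\mu$-mass at least $c_m2^{-mK}$. The integrand is at least $e^{-1}$ on these vectors. Hence $dp_1/dp_0\ge c_m/e$ on the event, which bounds the overlap from below. ∎

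**Theorem 3.** *Consider independent cold-start series, with no stability assumption.*

*(i) With $d+1$ series and $\eta=12d\log\Lambda$, Algorithm 1 satisfies (1) with $\varepsilon=\nu\sqrt{d\log(NK)/K}$, provided that $\varepsilon\le c$. This holds for every $(A,P)\in\mathcal C$, with probability at least $1-C/N$.*

*(ii) Let $d\ge2$, $\kappa\ge4$ and $\beta\le1/(4d)$. With $d-1$ series of any length, every estimator recovers the graph of $A$ with probability at most $(1-\omega_{d-1}/2)^{\lfloor N/d\rfloor}$ on some member of $\mathcal G$.*

**Proof.** (i) Fix $i$, and let $\Sigma_k\succ0$ be the covariance of $x_k(S_i)$. The pilot contains $d$ independent copies of this vector. Thus $G_0\succeq\lambda_k^2\Sigma_k$, where $\lambda_k$ is the least singular value of a standard Gaussian $d\times d$ matrix.

This singular value is at least $d^{-1/2}$ times the least distance from a row to the span of the other rows. Hence $\Pr(\lambda_k\le u)\le d^{3/2}u$. With Markov's inequality for the validation series, we get, outside an event of probability $2N^{-2}$,
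$$\min_{k\le n}\lambda_k\ge\Lambda^{-4},\qquad\sum_{k\le n}x_k(S_i)^\top\Sigma_k^{-1}x_k(S_i)\le\Lambda^3.$$
Since $xx^\top\preceq(x^\top\Sigma^{-1}x)\Sigma$, it follows that $G_1\preceq\Lambda^{11}G_0$. Therefore $\eta_i\le\eta$, and Theorem 1 applies.

(ii) Take $\lfloor N/d\rfloor$ independent blocks of size $d$, and leave the remaining nodes isolated. In each block, an independent uniform bit selects one of the two models of Lemma 2, with $m=d-1$. The graph of $A$ reveals all the bits. Even if the states are observed, the best probability of guessing them all is the product of the best probabilities for the blocks. ∎

### 4.4 The optimal length

We can now prove the main result.

**Theorem 4.** *Fix $d\ge12$, $\kappa\ge30$, $0<\beta\le1/d$ and $\sigma\ge0$. The following holds for all large $N$ and all $\Gamma\in[1,\infty]$, with constants depending only on $(d,\kappa,\beta,\sigma)$.*

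*(i) With $m$ cold-start series, where $1\le m\le d/6-1$,*
$$K^*\asymp\log N+\min\{N,\log\Gamma\}.$$
*The lower bound holds even among systems with $\rho(A)\le1/2$.*

*(ii) In each of the following cases, $K^*\asymp\log N$: one series in steady state; $d+1$ cold-start series; one cold-start series with either $A$ or $P$ given.*

**Proof.** All lower bounds of order $\log N$ are proved in Appendix C. Thresholding recovers the graphs as soon as the errors are below $\beta/2$. The upper bounds in (ii) therefore follow from Theorem 2, Theorem 3(i) and Appendix B.

• *Upper bound in (i).* Use one series, and let $\Gamma_K$ be a known bound on $\max_{0\le k\le K}\|A^k\|_2$. Each state coordinate has variance at most $\kappa(K+1)\Gamma_K^2$. Moreover,
$$\eta_i\le d\log\big(1+\operatorname{tr}(G_0+G_1)\big).$$
By Markov's inequality, $\max_i\eta_i\le C\log(NK\Gamma_K)$ with probability at least $1-1/N$. By Theorem 1, it is enough that $\log(NK\Gamma_K)/K$ be small.

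With $\Gamma_K=\Gamma$, this holds for $K=C(\log N+\log\Gamma)$. For $K\ge N$, (F3) also allows $\Gamma_K=(e(\kappa+1)K/N)^N$, and then it holds for $K=CN$.

It remains to prove the lower bound of order $\min\{N,\log\Gamma\}$. We reveal the states to the estimator, which can only help it.

• *An unstable core.* Draw $v\sim\mu$. A uniform bit selects one of the two systems
$$(2I\oplus A_v,\ I\oplus P_v)\qquad\text{and}\qquad(A_v\oplus2I,\ P_v\oplus I),$$
of dimension $2m+2$. The two data laws are $p_0\otimes p_1$ and $p_1\otimes p_0$, and their overlap is at least $\omega_m^2$.

In both cases the transition matrix is symmetric. It has the simple eigenvalue $1/2$, and the eigenvalue $2$ with orthonormal eigenvectors $u_1,\dots,u_{2m+1}$. Having the same spectrum under both hypotheses lets us stabilize them with the same auxiliary network.

• *An amplifying chain.* Let $M=2\ell+1\ge5$ and $t_j=4\cos(2\pi j/M)$ for $j=1,\dots,\ell$. Define a tridiagonal matrix $B$ of size $2\ell$ as follows. All subdiagonal entries equal $8$, the $j$th diagonal block of size two is
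$$\begin{pmatrix}t_j+5&-(5t_j+29)/8\\8&-5\end{pmatrix},$$
and all other entries vanish. The nonzero entries have modulus in $[1,9]$, so $\|B\|_2\le27$.

The matrix $B$ is block triangular, and block $j$ has trace $t_j$ and determinant $4$. Its characteristic polynomial is therefore
$$\chi(\lambda)=\prod_{j=1}^\ell(\lambda^2-t_j\lambda+4)=\frac{\lambda^M-2^M}{\lambda-2}.$$
By the cofactor formula, $[(\lambda I-B)^{-1}]_{2\ell,1}=8^{M-2}/\chi(\lambda)$.

• *Closing the loops.* Add $2m+1$ copies of $B$, driven by independent noise with identity covariance. Set $\alpha=2^{3-M}$. The first node of chain $j$ receives $\alpha u_j^\top$ times the core state. The core receives $-\alpha u_j$ times the last node of chain $j$.

In the eigenbasis of the core, the transition matrix splits into the scalar $1/2$ and $2m+1$ loops. By the Schur complement formula, each loop has characteristic polynomial
$$\chi(\lambda)\Big(\lambda-2+\frac{\alpha^28^{M-2}}{\chi(\lambda)}\Big)=\lambda^M-2^M+2^M=\lambda^M.$$
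The loops are nilpotent, so the spectral radius is $1/2$. This uses in reverse the classical sensitivity of a Jordan block to its corner entry (Trefethen and Embree, 2005).

• *The loops are invisible for a time of order $M$.* Let $L$ be the part of the transition matrix that is proportional to $\alpha$. It satisfies $\|L\|_2\le2\alpha$ and involves $O(m)$ coordinates. In the system without $L$, each coordinate has variance at most $C^K$ up to time $K$. For a fixed bit and fixed $v$, the Kullback–Leibler divergence from the system without $L$ to the system with $L$ is
$$\frac m2\sum_{k<K}\mathbb E\big[(Lx_k)^\top P(Lx_k)\big]\le C^K4^{-M}.$$
Without $L$, the chains are independent of the core and of the bit. Choose $M\in[C_1K,C_1K+2]$ odd, with $C_1$ a large constant. By Pinsker's inequality, the two hypotheses with closed loops still have overlap at least $\omega_m^2/2$. We may also assume that $\alpha\le1/(2m+2)$.

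• *Removing the small weights.* Denote the system built so far by $(A',P')$. Let $D$ have the entry $1/(m+1)$ on every edge from a last chain node to a core node, and on every edge from a core node to a first chain node. Its other entries vanish. Then $D^3=0$ and $\|D\|_2\le4$.

Run an independent system $(D,I)$ next to $(A',P')$. It carries no information on the bit. Use the sum and the difference of the two states, divided by $\sqrt2$, as new coordinates. This orthogonal map preserves the cold start, and gives the matrices
$$\frac12\begin{pmatrix}A'+D&A'-D\\A'-D&A'+D\end{pmatrix},\qquad\frac12\begin{pmatrix}P'+I&P'-I\\P'-I&P'+I\end{pmatrix}.$$
We call this system a *module*. It has the following properties.

- Each entry of $L$ is now combined with an entry of $D$. All nonzero entries have modulus at least $3/(16(m+1))\ge\beta$.
- Each row and column has at most $2\max\{3m+2,2m+4\}\le6(m+1)\le d$ nonzero entries.
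- The transition matrix has norm at most $28$ and spectral radius $1/2$. The precision matrix has eigenvalues in $[1,4]$.
- The size is at most $CM$. By (F3) with $\rho=1/2$, all powers of the transition matrix have norm at most $C^M$.
- In either matrix, the entry $(1,2)$ vanishes under the first hypothesis and not under the second.

• *Conclusion.* Take $J$ independent modules, where $J$ is a constant such that $(1-\omega_m^2/4)^J<2/3$. Suppose that $K\le c\min\{N,\log\Gamma\}$. After adding isolated nodes, the system has dimension $N$ and belongs to $\mathcal G_\Gamma$. Either graph reveals all $J$ bits, and no estimator guesses them all with probability $2/3$. ∎

### 4.5 Discussion

**Why the joint problem is harder.** Pole reflection leaves $PA$ and $P+A^\top PA$ unchanged. Appendix B learns these two products from $O(\log N)$ observations, for any spectrum of $A$. They determine $A$ when $P$ is given. When $P$ is unknown, the estimator must also choose among their factorizations. Stability selects one, but this choice can depend on exponentially small changes elsewhere in the network.

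**Scope.** The hard systems have exponentially large transients, and Theorem 4(i) shows that they must. All systems with $\|A\|_2<1$ have $\Gamma=1$, so a length of order $\log N$ suffices however close the norm is to one.

**Limitations.** The results concern the estimation problem addressed by DGLASSO, and the upper bounds do not apply to the DGLASSO iterates themselves. Algorithm 1 takes $(NK)^{O(d)}e^\eta$ operations. In Theorems 2 and 3 this is polynomial for fixed $d$, but impractical. We have not optimized the term $d^3\log(2d)$. Theorem 3 leaves open the case of exactly $d$ series, and the upper bounds require injective observation matrices.

## 5. Conclusion

We have determined the series length needed to recover both graphs of a stable sparse LG-SSM. From a cold start, the joint problem is exponentially harder in the worst case than either of its two parts, and the extra cost is the logarithm of the transient gain, capped at $N$. In steady state, or with $d+1$ recordings, this cost vanishes and no measure of mixing is needed.

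## Appendix A. Proof of Theorem 1

Let $\mathcal F$ be generated by the pilot, the random draws of Step 1, and the state $x_0$ that precedes the validation series. The validation noises are independent of $\mathcal F$. Sums below run over $k=1,\dots,n$. Set
$$w_k=y_{k+1}-Ay_k=q_{k+1}+r_{k+1}-Ar_k,$$
whose covariance is at most $C\nu I$, and define
$$g(\delta)=\sum(\delta^\top x_k)^2,\qquad T=\sum(y_ky_k^\top-R_k),$$
$$Z=\sum(w_ky_k^\top+AR_k),\qquad E=\sum(w_kw_k^\top-\mathbb E\,w_kw_k^\top).$$
Expanding $F$ gives
$$F(A+\Delta)=nQ+E-Z\Delta^\top-\Delta Z^\top+\Delta T\Delta^\top.\tag{4}$$

**Lemma 3.** *Let $\delta$ be $\mathcal F$-measurable, let $j$ be a node, and let $1\le t\le cn/\nu^2$. With probability at least $1-Ce^{-t}$,*
$$g(\delta)\ge\frac{n|\delta|^2}{4\kappa},\qquad|\delta^\top T\delta-g(\delta)|\le\frac{g(\delta)}2,\qquad|e_j^\top Z\delta|\le\frac{g(\delta)}8+C\nu^2t.$$

**Proof.** Condition on $\mathcal F$, assume $\delta\ne0$, and write $g=g(\delta)$.

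Given the past, $\delta^\top x_k$ is Gaussian with variance at least $|\delta|^2/\kappa$. The conditional expectation of $\exp(-\kappa(\delta^\top x_k)^2/|\delta|^2)$ is thus at most $3^{-1/2}$. The first inequality fails with probability at most $e^{n/4}3^{-n/2}\le e^{-n/4}$.

Next,
$$\delta^\top T\delta-g=2\sum(\delta^\top x_k)(\delta^\top r_k)+\sum\big[(\delta^\top r_k)^2-\delta^\top R_k\delta\big].$$
Given the states, the first term is centered Gaussian with variance at most $4\sigma^2|\delta|^2g$. By (F1), the second has modulus at most $C\sigma^2|\delta|^2\sqrt{nt}$. When $|\delta|^2\le4\kappa g/n$, both are at most $C\nu g\sqrt{t/n}$ in modulus, outside an event of probability $Ce^{-t}$. This proves the second inequality.

Finally, $e_j^\top Z\delta$ equals
$$\sum q_{k+1}(j)\,\delta^\top x_k+\sum(r_{k+1}-Ar_k)(j)\,\delta^\top x_k+\sum\big[w_k(j)\,\delta^\top r_k+e_j^\top AR_k\delta\big].$$
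Call the first sum $\xi$. Successive conditioning gives $\mathbb E\exp(\lambda\xi-\kappa\lambda^2g/2)\le1$. Taking $\lambda=\pm1/(8\kappa)$ yields $|\xi|\le g/16+8\kappa t$, with probability at least $1-2e^{-t}$.

Given the states, the second sum is centered Gaussian with variance at most $\sigma^2(1+\kappa)^2g$. The third is centered, and (F1) bounds it by $C\nu|\delta|\sqrt{nt}$. Outside an event of probability $Ce^{-t}$, these two sums together contribute at most $C\nu\sqrt{tg}\le g/16+C'\nu^2t$. ∎

• *The lists contain good candidates.* Let $a_i$ be row $i$ of $A$, and consider Step 1 for $S=S_i$. We have $z=Ya_i+w$, where $w$ collects the pilot residuals. Let $\Xi$ be the measurement noise in $Y$. Since $n_0\le Nn$ and $n\ge C\nu$, Markov's inequality bounds both $|w|^2$ and $\|\Xi\|_F^2$ by $\Lambda^4/4$, outside an event of probability $2N^{-2}$. Then
$$|V^{1/2}(\bar b-a_i)|=|V^{-1/2}(Y^\top w-a_i)|\le|w|+|a_i|\le\Lambda^2,$$
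$$I+G_0\preceq I+2Y^\top Y+2\Xi^\top\Xi\preceq\Lambda^4V.$$
If $\eta_i\le\eta$, the second bound implies $\det(V+G_1)/\det V\le\Lambda^{4d}e^\eta$.

The ellipsoid $\{b:(b-a_i)^\top(V+G_1)(b-a_i)\le1\}$ therefore lies in the sampling ellipsoid, and occupies at least a fraction $(2\Lambda^4)^{-d}e^{-\eta/2}$ of it. All draws miss it with probability at most $\exp(-\Lambda^2/2)\le N^{-2}$. Outside an event of probability $3/N+\Pr(\max_i\eta_i>\eta)$, each list $\mathcal L_i$ thus contains a vector $a_i+\delta_i^\circ$ with $g(\delta_i^\circ)\le1$.

• *Transition matrix.* Set $\tau=8d\log\Lambda+\eta$. Each list has at most $e^\tau$ elements, and $N\le e^\tau$. Apply Lemma 3 with $t=6\tau$ to all nodes $j$, all vectors $b-a_i$ with $b\in\mathcal L_i$, and all sums and differences of two such vectors. The total failure probability is at most $C/N$.

Let $\delta_i$ be row $i$ of $\widehat A-A$. By (4) and Step 2,
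$$\delta_i^\top T\delta_i-2e_i^\top Z\delta_i\le\delta_i^{\circ\top}T\delta_i^\circ-2e_i^\top Z\delta_i^\circ.$$
Lemma 3 gives $\frac14g(\delta_i)\le\frac74g(\delta_i^\circ)+C\nu^2\tau$. Hence $g(\delta_i)\le Cn\varepsilon^2$ and $|\delta_i|\le C\varepsilon$.

• *Precision matrix.* By polarization, $|\delta_i^\top T\delta_j|\le g(\delta_i)+g(\delta_j)$. Equation (4) and Lemma 3 then give
$$\|\widehat Q-Q-E/n\|_{\max}\le C\varepsilon^2.$$
Let $p_i=Pe_i$. By (F1), all entries of $E/n$ and of the vectors $Ep_i/n$ have modulus at most $C\nu\sqrt{(\log N)/n}\le C\varepsilon/\sqrt d$, outside an event of probability $C/N$. Therefore
$$\|\widehat Q-Q\|_{\max}\le C\Big(\frac{\varepsilon}{\sqrt d}+\varepsilon^2\Big),\qquad\|\widehat Qp_i-e_i\|_\infty\le\zeta:=\frac{C(\varepsilon+d\varepsilon^2)}{\sqrt d}.$$
Let $h$ be row $i$ of $\widehat P-P$. It is $2d$-sparse, and Step 3 ensures $\|\widehat Qh\|_\infty\le2\zeta$. If $d\varepsilon^2$ is below a small constant, then $2d\|\widehat Q-Q\|_{\max}\le1/(2\kappa)$, so
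$$\frac{|h|^2}{2\kappa}\le h^\top\widehat Qh\le2\zeta\sqrt{2d}\,|h|.$$
Otherwise $|h|\le2\kappa\le Cd\varepsilon^2$. In both cases (1) follows. ∎

## Appendix B. Estimation when one matrix is known

**Known $A$.** Run Steps 2 and 3 with $\mathcal L_i=\{a_i\}$. The last two parts of Appendix A apply with $\delta_i^\circ=0$ and $\eta=0$.

**Known $P$.** Let $(A,P)\in\mathcal G$. We use the coding device of Besag (1974). Set $n=\lfloor K/4\rfloor$ and condition on $x_0,x_4,\dots,x_{4n}$. The blocks $X_j=(x_{4j+1},x_{4j+2},x_{4j+3})$, $0\le j<n$, are then independent and Gaussian. Their common precision matrix $\Omega$ and their means $\bar X_j$ satisfy
$$\Omega=\begin{pmatrix}\Pi&-A^\top P&0\\-PA&\Pi&-A^\top P\\0&-PA&\Pi\end{pmatrix},\qquad\Omega\bar X_j=\begin{pmatrix}PAx_{4j}\\0\\A^\top Px_{4j+4}\end{pmatrix},$$
where $\Pi=P+A^\top PA$. We have $\Omega\preceq CI$, and $\Omega^{-1}\preceq\operatorname{Cov}(X_j\mid x_{4j})\preceq CI$.

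Let $Y_j$ be the observed block and $\bar R_j$ its measurement noise covariance. Define
$$\Psi=\Omega^{-1}+\frac1n\sum_j\bar X_j\bar X_j^\top\succeq cI,\qquad\widehat\Psi=\frac1n\sum_j(Y_jY_j^\top-\bar R_j),$$
and $|u|_\Psi^2=u^\top\Psi u$. The column $f=\Omega e_{N+i}$ has at most $s=4d^3$ nonzero entries and is orthogonal to every $\bar X_j$. Hence $\Psi f=e_{N+i}$ and $|f|_\Psi^2=\Pi_{ii}\le C$.

Set $\xi_j=Y_j-\bar X_j$. For fixed $u$,
$$u^\top(\widehat\Psi-\Psi)u=\frac2n\sum_j(u^\top\bar X_j)(u^\top\xi_j)+\frac1n\sum_j\big[(u^\top\xi_j)^2-\mathbb E(u^\top\xi_j)^2\big].$$
For $1\le t\le n$, a Gaussian tail bound and (F1) bound its modulus by $C\nu\sqrt{t/n}\,|u|^2_\Psi$, with probability at least $1-Ce^{-t}$.

In each coordinate subspace of dimension at most $2s$, take a $1/4$-net of the $\Psi$-unit sphere with at most $9^{2s}$ points. Suppose that $\varepsilon'=C\nu\sqrt{s(\log N)/n}\le1/2$. A union bound shows that, with probability at least $1-C/N$,
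$$|u^\top(\widehat\Psi-\Psi)u'|\le\varepsilon'|u|_\Psi|u'|_\Psi$$
whenever $u$ and $u'$ lie in one such subspace.

Let $\widehat f$ minimize $\frac12u^\top\widehat\Psi u-u(N+i)$ over $s$-sparse vectors, and set $h=\widehat f-f$. Then
$$\tfrac14|h|_\Psi^2\le\tfrac12h^\top\widehat\Psi h\le-h^\top(\widehat\Psi-\Psi)f\le C\varepsilon'|h|_\Psi,$$
so $|h|\le C\varepsilon'$. The last block of $f$ is $-PAe_i$. Multiplying the last block of $\widehat f$ by $-Q$ estimates column $i$ of $A$ within $C\varepsilon'$. Thus $K=O(\log N)$ suffices. ∎

## Appendix C. Logarithmic lower bounds

Let $0<\theta\le1/2$, and let $a$ range over vectors with $|a|=\theta$ and $a(1)=0$. We use the two families
$$(A,P)=(e_1a^\top,\ I)\qquad\text{and}\qquad(A,P)=(0,\ I+e_1a^\top+ae_1^\top).$$
Both have $\rho(A)=0$ and $\sup_k\|A^k\|_2=1$. The computations below hold for either type of start.

In the first family, the informative observations form $K-1$ independent vectors $(y_k(2),\dots,y_k(N),y_{k+1}(1))$. Compare each with $\mathcal N(0,\nu I\oplus(\nu+\theta^2))$, which does not depend on $a$. The Kullback–Leibler divergence is
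$$-\frac12\log\Big(1-\frac{\theta^2}{\nu(\nu+\theta^2)}\Big)\le\frac{\theta^2}{\nu^2}.$$
In the second family, the observations are independent. Their covariance differs from $\nu I$ by a matrix of rank two and norm at most $2\theta$. In both families, $m$ series thus have divergence at most $CmK\theta^2/\nu^2$ from a fixed law.

For Theorem 2, use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). It provides $\exp(cd\log(N/d))$ vectors $a$ that are $(d-1)$-sparse and $c\theta$-separated. Fano's inequality gives the claim with $\theta=c\min\{1,\nu\sqrt{d\log(N/d)/K}\}$.

For Theorem 4, take $a=\beta e_j$ with $2\le j\le N$. Fano's inequality gives $mK\ge c\nu^2\beta^{-2}\log N$. The first family covers the case of known $P$, and the second covers the case of known $A$. ∎
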